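\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\begin{document}

\title{A Direct Proof of the Near-Maximum Principle for Forward-Backward
Stochastic Systems with Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
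This paper gives a short proof of the necessary condition of Meng, Shi and Tang
for near-optimal control of partially observed forward-backward stochastic
systems: every $\eps$-optimal control satisfies the Hamiltonian variational
inequality, in integral form, up to an error $C\eps^{1/2}$. The setting is theirs.
The control domain is convex and compact, the coefficients have bounded first and
second derivatives and moments of all orders at the origin, and the observation
drift and the forward coefficient of the observation noise are bounded. One
application of It\^o's formula expands the cost with a quadratic error, and one
convex perturbation of size $\eps^{1/2}$ then gives the theorem. Neither Ekeland's
principle nor any stability estimate for the adjoint processes of the state or for
the Girsanov density is used. The same expansion gives their sufficient condition
for convex problems with uncontrolled observation.
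\end{abstract}

\noindent\textbf{Keywords} Near-Optimal Control, Maximum Principle,
Forward-Backward Stochastic Differential Equation, Partial Observation

\section{Introduction}

A control problem with finite value need not have a minimizer, but it has an
$\eps$-optimal control for every $\eps>0$. It is therefore natural to ask how
accurately such a control obeys the maximum principle.

The usual answer rests on Ekeland's variational principle \cite{Ek}. Elliott and
Kohlmann \cite{EK} used it to obtain conditions for certain near-optimal
stochastic controls, and Zhou \cite{Zhou} treated all near-optimal controls of a
diffusion. Bahlali, Khelfallah and Mezerdi \cite{BKM} carried the method over to
forward-backward systems. M.~Tang \cite{MTang} obtained the order $\eps^{1/2}$ for
fully coupled systems with a convex control domain, and Li and Wu \cite{LW}
considered regime switching.

For partially observed systems with correlated noises, the exact maximum principle
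was proved by S.~Tang \cite{STang} in the forward case and by Wang, Wu and Xiong
\cite{WWX} in the forward-backward case. In 2017, Meng, Shi and Tang \cite{MSTb}
rederived it from a formula for the difference of two costs, and in
\cite[Theorem 3.1]{MSTa} they gave its near-optimal version, with error of order
$\eps^{1/2}$. Their proof is the only one we know. It uses Ekeland's principle to
produce an auxiliary control, and applies the variational formula of \cite{MSTb}
at that control. To return to the given control, it must then compare two states,
two adjoint systems and two probability measures.

Our purpose is to prove this theorem directly in the same setting, that is, for a
convex compact control domain and under the smoothness, boundedness and moment
conditions of Assumptions \ref{ass:1} and \ref{ass:2}. Let $J$ be the cost and let
$G(u,v)$ be the Hamiltonian expression to be bounded from below. It is linear in
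$v-u$. We show that
\begin{equation}\label{eq:idea}
 |J(v)-J(u)-G(u,v)|\le K\delta^2
 \qquad\text{whenever } |v(t,\omega)-u(t,\omega)|\le\delta .
\end{equation}
At an $\eps$-optimal control, a step of size $\eps^{1/2}$ then finishes the proof.
Two choices make \eqref{eq:idea} easy. First, we measure the perturbation in the
supremum norm, so that H\"older's inequality handles every product. Second, we
regard the cost-to-go, which \cite{MSTa,MSTb} list among the adjoint processes, as
one more backward state. The whole computation then takes place under one measure
and with one set of multipliers. Apart from basic stochastic calculus, we use only
the textbook moment bound for Lipschitz equations.

Several ingredients are known. Our identity \eqref{eq:identity} is a variant of
\cite[Lemma 3.1]{MSTb} without differences of densities, and we prove it in full.
Writing a cost as the initial value of a backward equation is classical; see
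\cite{EPQ}. Under full observation, cost expansions with quadratic error were used
by Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite[Lemma 2.3]{KSS} and by Ji and Xu
\cite{JX} to prove convergence of successive approximations. The passage from
\eqref{eq:idea} to a square-root bound is the familiar descent argument of smooth
optimization; see \cite[Section 1.2]{Nes}. Our contribution is the short proof
obtained by combining these ideas.

Section 2 states the problem and the assumptions. Section 3 proves the necessary
condition and also recovers the sufficient condition of \cite{MSTa}. Section 4
concludes.

\section{Formulation of Problem}

Fix $T\in(0,\infty)$. Let $W$ and $Y$ be independent one-dimensional Brownian
motions on $(\Omega,\F,\PP)$. Let $\{\F_t\}$ and $\{\F^Y_t\}$ be the completed
filtrations generated by $(W,Y)$ and by $Y$, with $\F=\F_T$. In particular, $\F_0$
is trivial. We write $\|\xi\|_\beta$ for the $L^\beta(\PP)$ norm of a random
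variable. For a process $X$ and $\alpha\in\{1,2,\infty\}$, we write $|X|_\alpha$
for the $L^\alpha(0,T)$ norm of its path, which is a random variable. The letter
$C$ denotes constants that do not depend on the controls. Time arguments are often
omitted.

Let $U\subset\R^d$ be nonempty, convex and compact.

\begin{definition}
The set $\A$ of admissible controls consists of all $U$-valued
$\{\F^Y_t\}$-adapted processes, taken in progressively measurable versions.
\end{definition}

For $u\in\A$, the state $\Theta=(x,y,z)$, where $z=(z_1,z_2)$, and the observation
$Y$ satisfy
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
 dx&=b(t,x,u)\,dt+\sigma_1(t,x,u)\,dW+\sigma_2(t,x,u)\,dW^u, & x(0)&=x_0,\\
 dy&=f(t,\Theta,u)\,dt+z_1\,dW+z_2\,dW^u, & y(T)&=\phi(x(T)),\\
 dY&=h(t,x,u)\,dt+dW^u, & Y(0)&=0.
\end{aligned}
\right.
\end{equation}
Here $x$ takes values in $\R^n$, and $y,z_1,z_2$ in $\R^m$. The last line defines
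$W^u$. Every equation driven by $(W,W^u)$ is solved under $\PP$, after substituting
$dW^u=dY-h\,dt$.

\begin{ass}\label{ass:1}
The random coefficients $b,\sigma_1,\sigma_2,h,f$ are predictable and $\phi$ is
$\F_T$-measurable. They are twice continuously differentiable in the state and
control variables, with uniformly bounded first and second derivatives. The
functions $\sigma_2$ and $h$ are uniformly bounded. For some $u_0\in U$, the
variables $|b(\cdot,0,u_0)|_1$, $|\sigma_1(\cdot,0,u_0)|_2$, $|f(\cdot,0,u_0)|_1$
and $\phi(0)$ have moments of all orders.
\end{ass}

By Lemma \ref{lem:standard} below, \eqref{eq:state} has a unique solution
$\Theta^u=(x^u,y^u,z^u)$. A superscript $u$ on a coefficient means evaluation along
$(\Theta^u,u)$. Set
\[
 d\PP^u=\rho^u(T)\,d\PP,\qquad
 \rho^u(t)=\exp\Big(\int_0^t h^u\,dY-\frac12\int_0^t|h^u|^2\,ds\Big),
\]
and let $\E^u$ be the expectation under $\PP^u$. By Girsanov's theorem, $(W,W^u)$
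is a $\PP^u$-Brownian motion. Since $\E[\rho^u(T)^2]\le\exp(T\sup|h|^2)$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:measure}
 \E^u|\xi|\le C\|\xi\|_2 .
\end{equation}
The cost is
\begin{equation}\label{eq:cost}
 J(u)=\E^u\Big[\int_0^T l(t,\Theta^u,u)\,dt+\Phi(x^u(T))\Big]+\gamma(y^u(0)).
\end{equation}

\begin{ass}\label{ass:2}
The function $l$ is predictable, $\Phi$ is $\F_T$-measurable and $\gamma$ is
$\F_0$-measurable. They are twice continuously differentiable in the state and
control variables, with uniformly bounded first and second derivatives. The
variables $|l(\cdot,0,u_0)|_1$ and $\Phi(0)$ have moments of all orders.
\end{ass}

\begin{rmk}
These are the assumptions of \cite{MSTa}, with the integrability at the origin
written out. It is tacit there: the state, and the process $R_2$ defined below, are
stated to have moments of all orders. We use it only to solve the equations and to
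obtain such moments.
\end{rmk}

\begin{pro}\label{pro:1}
Minimize \eqref{eq:cost} over $\A$ subject to \eqref{eq:state}. The value is
$V=\inf_{u\in\A}J(u)$.
\end{pro}

By Bayes' formula, this is also the strong formulation in \cite{MSTa}, where
$\rho^u$ is written inside the expectation.

\begin{definition}
A control $u^\eps\in\A$ is $\eps$-optimal if $J(u^\eps)\le V+\eps$.
\end{definition}

We close this section with the standard estimate for Lipschitz equations; see
\cite[Chapters 3 and 4]{Zhang}, and also \cite{BDHPS} for the backward equation.

\begin{lemma}\label{lem:standard}
Let $B=(W,Y)^\top$ and $\beta\ge2$. Let $a(t,X)$, $c(t,X)$ and $g(t,\eta,\zeta)$ be
progressively measurable, and Lipschitz in the space variables with a constant
$L$. Let $X_0$ be deterministic and $\xi$ be $\F_T$-measurable. Each of the
vector-valued equations
\[
 dX=a(t,X)\,dt+c(t,X)\,dB,\quad X(0)=X_0;\qquad
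 d\eta=g(t,\eta,\zeta)\,dt+\zeta\,dB,\quad \eta(T)=\xi
\]
has a unique square-integrable adapted solution, and
\begin{align*}
 \big\|\,|X|_\infty\big\|_\beta
 &\le C\,\big\|\,|X_0|+|a(\cdot,0)|_1+|c(\cdot,0)|_2\big\|_\beta,\\
 \big\|\,|\eta|_\infty+|\zeta|_2\big\|_\beta
 &\le C\,\big\|\,|\xi|+|g(\cdot,0,0)|_1\big\|_\beta,
\end{align*}
provided that the corresponding right-hand side is finite. The constant depends
only on $\beta$, $L$, $T$ and the dimensions.
\end{lemma}

We call the random variables inside the right-hand norms the \emph{data} of the
equations. The lemma also applies to the difference of the solutions of two such
equations. Its data are formed from the differences of the boundary values and of
the coefficients, the latter evaluated along one of the two solutions.

\section{Main Results}

We use the Hamiltonian and the adjoint equation of \cite{MSTa}. With
$\Lambda=(k,p,q)$ and $q=(q_1,q_2)$, put
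\[
 \HH(t,\Theta,u,\Lambda,N)
 =l+\ip{b}{p}+\ip{\sigma_1}{q_1}+\ip{\sigma_2}{q_2}+\ip{f}{k}+Nh .
\]
For $u\in\A$, the adjoint equation is
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
 dr&=-l^u\,dt+R_1\,dW+R_2\,dW^u, & r(T)&=\Phi(x^u(T)),\\
 dk&=-\HH_y\,dt-\HH_{z_1}\,dW-\HH_{z_2}\,dW^u, & k(0)&=-\gamma_y(y^u(0)),\\
 dp&=-\HH_x\,dt+q_1\,dW+q_2\,dW^u, &
 p(T)&=\Phi_x(x^u(T))-\phi_x(x^u(T))^\top k(T).
\end{aligned}
\right.
\end{equation}
All partial derivatives of $\HH$ are taken with $\Lambda$ and $N$ fixed, and are
then evaluated at $(t,\Theta^u,u,\Lambda,N)$ with
\begin{equation}\label{eq:N}
 N=R_2-\ip{\sigma_2^u}{p}-\ip{z_2^u}{k}.
\end{equation}
(In \cite{MSTa} this shifted argument is abbreviated to $R_2$.) We write
$R=(R_1,R_2)$, and add a superscript when the control needs to be shown. The
quantity to be estimated is
\[
 G(u,v)=\E^u\int_0^T\ip{\HH_u(t,\Theta^u,u,\Lambda^u,N^u)}{v-u}\,dt,
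 \qquad u,v\in\A .
\]

In the next two lemmas, $u,v\in\A$ satisfy $|v-u|\le\delta$ for almost every
$(t,\omega)$, where $\delta>0$ is a constant. We write $\Delta\psi=\psi^v-\psi^u$
for the states, for $r$ and $R$, and for the coefficients. The multipliers
$k,p,q,N$ and the derivatives of $\HH$ \emph{always belong to $u$}.

A random variable $\xi$ is said to be $O(\delta^j)$ if
$\|\xi\|_\beta\le C_\beta\delta^j$ for every $\beta\in[2,\infty)$, with $C_\beta$
independent of $u,v,\delta$. By H\"older's inequality and \eqref{eq:measure},
\begin{equation}\label{eq:rules}
 O(\delta^i)\,O(\delta^j)=O(\delta^{i+j}),\qquad
 \E^u|O(\delta^j)|\le C\delta^j .
\end{equation}

\begin{lemma}\label{lem:bounds}
Under Assumptions \ref{ass:1} and \ref{ass:2}, equations \eqref{eq:state} and
\eqref{eq:adjoint} are uniquely solvable, and
\begin{gather}
 |z^u|_2+|R^u|_2+|k|_\infty+|p|_\infty+|q|_2+|N|_2+|\HH_u|_2=O(1),
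 \label{eq:O1}\\
 |(\Delta x,\Delta y,\Delta r,\Delta h,\Delta\sigma_2)|_\infty
 +|(\Delta z,\Delta R)|_2=O(\delta).\label{eq:Odelta}
\end{gather}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:standard} in turn to $x$, to the pair $(y,r)$, to $k$ and
to $p$. Under $\PP$, the drift of $x$ is $b-\sigma_2h$ and the drift of $(y,r)$ is
$(f-z_2h,\,-l-R_2h)$. Since $\sigma_2$ and $h$ are bounded, each of these two
equations is Lipschitz in its own unknowns, uniformly in the control. The data of
$x$ are $O(1)$ because $U$ is bounded, and those of $(y,r)$ are at most
$O(1)+C|x^u|_\infty=O(1)$. The equation for $k$ is affine, with bounded coefficients
and bounded initial value. The drift of $p$ is $-\HH_x-q_2h^u$, where
\[
 \HH_x=l_x+b_x^\top p+\sigma_{1,x}^\top q_1+\sigma_{2,x}^\top q_2+f_x^\top k
 +\big(R_2^u-\ip{\sigma_2^u}{p}-\ip{z_2^u}{k}\big)h_x .
\]
This drift is uniformly Lipschitz in $(p,q)$, and the data are at most
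$C(1+|k|_\infty)(1+|z^u|_2+|R^u|_2)=O(1)$. Together with \eqref{eq:N} and
$|\HH_u|\le C(1+|k|+|p|+|q|+|N|)$, this proves \eqref{eq:O1}.

For the differences, we evaluate the coefficients along the solution belonging to
$u$. The data of $\Delta x$ are at most $C\delta$, so $|\Delta x|_\infty=O(\delta)$.
The same bound follows for $\Delta h$ and $\Delta\sigma_2$, because $h$ and
$\sigma_2$ are Lipschitz. The data of $(\Delta y,\Delta r)$ are at most
\[
 C\big(1+|z^u|_2+|R^u|_2\big)\big(|\Delta x|_\infty+\delta\big)=O(\delta).
\]
This proves \eqref{eq:Odelta}.
\end{proof}

Since $\E^u|R^u|_2<\infty$, the stochastic integrals in the equation for $r^u$ are
$\PP^u$-martingales. Hence, for every admissible control,
\begin{equation}\label{eq:Jr}
 J(u)=r^u(0)+\gamma(y^u(0)).
\end{equation}
The right-hand side is deterministic and involves no expectation. We may therefore
compute both $J(u)$ and $J(v)$ under $\PP^u$.

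Let $\Rem$ denote the remainder of the first-order Taylor expansion at the
trajectory of $u$. Thus $\Rem\phi=\Delta\phi-\phi_x(x^u(T))\Delta x(T)$, similarly
for $\Phi$ and $\gamma$, and
\[
 \Rem\HH=\HH(t,\Theta^v,v,\Lambda,N)-\HH(t,\Theta^u,u,\Lambda,N)
 -\ip{\HH_\Theta}{\Delta\Theta}-\ip{\HH_u}{v-u},
\]
where $\HH_\Theta=(\HH_x,\HH_y,\HH_{z_1},\HH_{z_2})$. Put also
$M=\Delta R_2-\ip{\Delta\sigma_2}{p}-\ip{\Delta z_2}{k}$.

\begin{lemma}\label{lem:expansion}
Under Assumptions \ref{ass:1} and \ref{ass:2},
\begin{equation}\label{eq:identity}
\begin{split}
 J(v)-J(u)-G(u,v)={}&\E^u\int_0^T(\Rem\HH+M\Delta h)\,dt\\
 &+\E^u\big[\Rem\Phi-\ip{k(T)}{\Rem\phi}\big]+\Rem\gamma .
\end{split}
\end{equation}
The right-hand side is at most $K\delta^2$ in absolute value, with $K$ independent
of $u,v,\delta$.
\end{lemma}

\begin{proof}
We begin with the bound. The part $l+\ip{f}{k}$ of $\HH$ has second derivatives
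bounded by $C(1+|k|)$. The rest does not involve $(y,z)$, and has second
derivatives bounded by $C(|p|+|q|+|N|)$. Since $U$ is convex, Taylor's formula gives
\begin{gather*}
 |\Rem\HH|_1\le C(1+|k|_\infty)\big(|\Delta\Theta|_2^2+\delta^2\big)
 +C\big(|p|_2+|q|_2+|N|_2\big)\big(|\Delta x|_\infty^2+\delta^2\big),\\
 |\Rem\Phi|+|\ip{k(T)}{\Rem\phi}|+|\Rem\gamma|
 \le C(1+|k|_\infty)\big(|\Delta x|_\infty^2+|\Delta y|_\infty^2\big).
\end{gather*}
Moreover,
\[
 |M\Delta h|_1\le C\big(|\Delta R|_2+|p|_\infty|\Delta\sigma_2|_\infty
 +|k|_\infty|\Delta z|_2\big)|\Delta h|_\infty .
\]
By Lemma \ref{lem:bounds} and \eqref{eq:rules}, all three expressions are
$O(\delta^2)$, and the bound follows.

For the identity, substitute $dW^v=dW^u-\Delta h\,dt$ in the equations belonging to
$v$, and subtract those belonging to $u$:
\begin{align*}
 d\Delta x&=(\Delta b-\sigma_2^v\Delta h)\,dt
   +\Delta\sigma_1\,dW+\Delta\sigma_2\,dW^u,\\
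 d\Delta y&=(\Delta f-z_2^v\Delta h)\,dt+\Delta z_1\,dW+\Delta z_2\,dW^u,\\
 d\Delta r&=-(\Delta l+R_2^v\Delta h)\,dt+\Delta R_1\,dW+\Delta R_2\,dW^u .
\end{align*}
Consider the process
\[
 S=\ip{p}{\Delta x}+\ip{k}{\Delta y}-\Delta r .
\]
Since $R_2^v-\ip{\sigma_2^v}{p}-\ip{z_2^v}{k}=N+M$, It\^o's formula shows that the
drift of $S$ under $\PP^u$ is
\begin{align*}
 &\Delta l+\ip{\Delta b}{p}+\ip{\Delta\sigma_1}{q_1}+\ip{\Delta\sigma_2}{q_2}
 +\ip{\Delta f}{k}+(N+M)\Delta h-\ip{\HH_\Theta}{\Delta\Theta}\\
 &\qquad=\ip{\HH_u}{v-u}+\Rem\HH+M\Delta h .
\end{align*}
By Lemma \ref{lem:bounds} and the bounds above, $|S|_\infty$ and the $L^1(0,T)$
norm of this drift are $\PP^u$-integrable. The local martingale part of $S$ thus
has an integrable supremum, and is a martingale. Therefore
\[
 \E^u S(T)-S(0)=G(u,v)+\E^u\int_0^T(\Rem\HH+M\Delta h)\,dt .
\]
Finally, the boundary conditions and \eqref{eq:Jr} give
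\begin{align*}
 S(T)&=\ip{k(T)}{\Rem\phi}-\Rem\Phi,\\
 -S(0)&=\ip{\gamma_y(y^u(0))}{\Delta y(0)}+\Delta r(0)=J(v)-J(u)-\Rem\gamma .
\end{align*}
Inserting these values yields \eqref{eq:identity}.
\end{proof}

We can now prove the main result, which is \cite[Theorem 3.1]{MSTa}.

\begin{theorem}[Necessary condition]\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. There is a constant $C$ such
that, for every $\eps>0$, every $\eps$-optimal control $u^\eps$ of Problem
\ref{pro:1} and every $u\in\A$,
\begin{equation}\label{eq:main}
 \E^{u^\eps}\int_0^T
 \big\langle\HH_u\big(t,\Theta^\eps(t),u^\eps(t),\Lambda^\eps(t),N^\eps(t)\big),\,
 u(t)-u^\eps(t)\big\rangle\,dt\ \ge\ -C\eps^{1/2}.
\end{equation}
Here $\Theta^\eps$, $\Lambda^\eps$ and $N^\eps$ are given by \eqref{eq:state},
\eqref{eq:adjoint} and \eqref{eq:N} for the control $u^\eps$.
\end{theorem}

\begin{proof}
The left-hand side is $G(u^\eps,u)$. By \eqref{eq:O1} and the boundedness of $U$,
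it is bounded uniformly in both controls, which settles the case $\eps>1$. For
$\eps\le1$, the control $v=u^\eps+\eps^{1/2}(u-u^\eps)$ is admissible and satisfies
$|v-u^\eps|\le\eps^{1/2}\diam U$. By $\eps$-optimality and Lemma
\ref{lem:expansion},
\[
 -\eps\le J(v)-J(u^\eps)\le\eps^{1/2}\,G(u^\eps,u)+K(\diam U)^2\,\eps .
\]
Dividing by $\eps^{1/2}$ gives \eqref{eq:main}.
\end{proof}

\begin{rmk}
The exponent $1/2$ cannot be increased. Take $T=1$, $U=[-1,1]$, $l=u^2$, and all
other coefficients zero. For $\eps\le1$ the control $u^\eps\equiv\eps^{1/2}$ is
$\eps$-optimal, and $G(u^\eps,-1)=-2\eps^{1/2}(1+\eps^{1/2})$.
\end{rmk}

\begin{rmk}
The supremum norm of $v-u$ in Lemma \ref{lem:bounds} cannot be replaced by the
mean-square norm used in \cite[Lemma 3.2]{MSTa}, because of the product
$z_2\Delta h$. Take $T=2$, $U=[0,1]$, $h=u$, $\phi=Y(2)^2$, and all other
coefficients zero. Let $u=0$ and $v=\mathbf 1_A\mathbf 1_{(1,2]}$, where
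$A=\{Y(1)>a\}$ and $a>0$. Then $y^u(1)=Y(1)^2+1$ and
$y^v(1)=(Y(1)+\mathbf 1_A)^2+1$. Hence
\[
 \E|\Delta y(1)|^2\ge4a^2\,\PP(A)=4a^2\,\E\int_0^2|v-u|^2\,dt ,
\]
and $a$ is arbitrary. Our proof needs no mean-square Lipschitz estimate.
\end{rmk}

The same identity gives the sufficient condition \cite[Theorem 3.2]{MSTa}.

\begin{theorem}[Sufficient condition]
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, with $h$ independent of $(x,u)$
and $\phi$ linear in $x$. Let $u^\eps\in\A$ and $\eps,\lambda>0$, and suppose that
\begin{enumerate}
\item[(i)] $\Phi$ and $\gamma$ are convex;
\item[(ii)] $(\Theta,u)\mapsto\HH(t,\Theta,u,\Lambda^\eps(t),N^\eps(t))$ is convex
for almost every $(t,\omega)$;
\item[(iii)] $G(u^\eps,u)\ge-C\eps^\lambda$ for all $u\in\A$.
\end{enumerate}
Then $J(u^\eps)\le V+C\eps^\lambda$, with the same constant $C$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:identity} to the pair $(u^\eps,u)$, with any $\delta>\diam U$. Here
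$\Delta h=0$ and $\Rem\phi=0$, while $\Rem\HH$, $\Rem\Phi$ and $\Rem\gamma$ are
nonnegative by convexity. So $J(u)-J(u^\eps)\ge G(u^\eps,u)\ge-C\eps^\lambda$ for
every $u\in\A$.
\end{proof}

\section{Conclusion}

For a convex compact control domain and under Assumptions \ref{ass:1} and
\ref{ass:2}, both near-optimality conditions of \cite{MSTa} follow from It\^o's
formula for the single process $\ip{p}{\Delta x}+\ip{k}{\Delta y}-\Delta r$. The
resulting remainder is quadratic in the size of the perturbation, which gives the
necessary condition with the sharp order $\eps^{1/2}$. For convex problems with
uncontrolled observation and a linear terminal condition, the remainder is
nonnegative, which gives the sufficient condition.

\end{document}
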